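# Forecasting Gaussian Time Series Beyond Horizon Reduction: A Doubly Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series is usually forecast from a window much shorter than the sample. It has long been asked when a forecaster that does not know the law of a stationary Gaussian process can track the conditional mean of the next observation almost surely (Györfi et al., 1998; Schäfer, 2002; Györfi and Sancetta, 2014).

We locate the boundary. Let $\Delta_H$ be the excess mean squared error caused by predicting from $H$ lags. For processes with summable autocovariances and a positive spectral density, the threshold is $\Delta_H=o(1/\log\log H)$. If $\limsup\Delta_H\log\log H\le\kappa$, the minimax limiting error is exactly $\sqrt{\kappa/2}$. It is exactly twice as large for forecasters that must also be consistent when $\kappa=0$. For autocovariances in $\ell^p$ with $p<\infty$, one further obstruction appears, and we determine the minimax error up to a factor depending only on $p$.

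The lower bounds rest on processes whose fixed-length segments have identical laws. The matching forecasters use all but polylogarithmically many of the available lags. A window covering half the sample can fail even when its coefficients are known.

## 1 Introduction

A forecaster observes $Y_1,\dots,Y_n$ from an unknown stationary process and estimates $\mathbb E[Y_{n+1}\mid Y_1,\dots,Y_n]$. Cover (1975) asked whether the error can tend to zero almost surely for every ergodic binary process. Bailey (1976) and Ryabko (1988) showed that it cannot. Györfi et al. (1998) recorded the Gaussian case as open, and Györfi and Sancetta (2014) devoted a paper to it.

The usual approach is *horizon reduction*: fit a predictor on a short, growing window and argue that the discarded lags are negligible. Schäfer (2002) proved strong consistency in this way for short-memory processes with a prescribed decay of the autoregressive tail. This leaves the question of how much decay is needed, and whether short memory alone is enough.

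Our starting point comes from offline reinforcement learning. Nidadala and Guthi (2026) observe that an early commitment can determine a late outcome while leaving the laws of the observed fixed-length segments unchanged. The Gaussian counterpart is a faint echo of the first observations, arriving after an unknown delay. We show that the time needed to detect such an echo determines the exact limit of short-memory forecasting.

**Contributions.**

1. We find the sharp threshold and the exact minimax error for short-memory Gaussian processes, including the price of not knowing $\kappa$.
2. We show that two costs govern forecasting when the autocovariances lie in $\ell^p$. One measures how distant the memory is, and the other how diffuse it is.
3. We construct forecasters that reach these thresholds on classes where ordinary horizon reduction fails.

A negative answer to the question for all ergodic Gaussian processes follows as a by-product.

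## 2 Preliminaries

### 2.1 Stationary Gaussian Processes

Let $(Y_t)_{t\in\mathbb Z}$ be centered, stationary and Gaussian, with law $P$ and autocovariance $\gamma$. All processes below have $\gamma(0)>0$ and $\gamma(k)\to0$. They are therefore ergodic, and the matrices $T_H=(\gamma(k-l))_{k,l\le H}$ are invertible. We normalize the spectral density as $f(\omega)=\sum_k\gamma(k)e^{ik\omega}$, so the eigenvalues of $T_H$ lie between $\inf f$ and $\sup f$.

Write $X_t=(Y_{t-1},Y_{t-2},\dots)$, and pad finite vectors with zeros. Put

$$R(\beta)=\mathbb E(Y_0-\beta\cdot X_0)^2,\qquad |\beta|^2=\mathbb E(\beta\cdot X_0)^2 .$$

The minimizer of $R$ on $\mathbb R^H$ is $\theta^H=T_H^{-1}(\gamma(1),\dots,\gamma(H))$. With $\sigma_H^2=R(\theta^H)$, orthogonality gives

$$R(\beta)-\sigma_H^2=|\beta-\theta^H|^2\qquad(\beta\in\mathbb R^H).\tag{1}$$

### 2.2 Strongly Consistent Forecasting

The target is $m_n=\mathbb E[Y_{n+1}\mid Y_1,\dots,Y_n]=\theta^n\cdot X_{n+1}$. A forecaster $g$ is a sequence of measurable functions $g_n(Y_1,\dots,Y_n)$. Let $\operatorname{err}(g,P)$ be the smallest $x$ such that $\limsup_n|g_n-m_n|\le x$ almost surely. The forecaster is *strongly consistent* for $P$ if this number is zero. The minimax error of a class is

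$$\mathcal E(\mathcal C)=\inf_g\sup_{P\in\mathcal C}\operatorname{err}(g,P).$$

### 2.3 Horizon Reduction

A predictor can be restricted in its horizon or in the total size of its coefficients. With $\sigma_\infty^2=\lim_H\sigma_H^2$, the respective costs are

$$\Delta_H=\sigma_H^2-\sigma_\infty^2,\qquad \Lambda_B=\sup_H\ \min_{\beta\in\mathbb R^H,\ \|\beta\|_1\le B}\big(R(\beta)-\sigma_H^2\big).$$

Set

$$\kappa(P)=\limsup_{H\to\infty}\Delta_H\log\log H,\qquad \lambda(P)=\limsup_{B\to\infty}\Lambda_B\log B .$$

For finite $\kappa,\lambda\ge0$ we study two classes:

- $\mathcal W(\kappa)$ consists of the processes with $\gamma\in\ell^1$, $\min f>0$ and $\kappa(P)\le\kappa$.
- $\mathcal G_p(\kappa,\lambda)$ consists of those with $\gamma\in\ell^p$, $\kappa(P)\le\kappa$ and $\lambda(P)\le\lambda$.

### 2.4 Standard Facts

**(F1)** (Baxter, 1963.) If $\gamma\in\ell^1$ and $\min f>0$, then $\sup_H\|T_H^{-1}\|_{\ell^1\to\ell^1}<\infty$. Hence $\Lambda_B=0$ for large $B$, and $\mathcal W(\kappa)\subset\mathcal G_p(\kappa,0)$.

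**(F2)** Let $U,V\in\mathbb R^I$ be jointly Gaussian and centered, with covariances $\Sigma_U,\Sigma_V$. Put $Q=U\cdot V-\mathbb E[U\cdot V]$. For an absolute $c>0$:

- (a) $\operatorname{Var}Q\le2\operatorname{tr}(\Sigma_U)\|\Sigma_V\|$, and $\mathbb P(|Q|>s\sqrt{\operatorname{Var}Q})\le2e^{-cs}$.
- (b) If $\|\Sigma_U\|,\|\Sigma_V\|\le F$ and $0<\epsilon\le1$, then $\mathbb P(|Q|>IF\epsilon)\le2e^{-cI\epsilon^2}$.

The variance bound follows from Isserlis' formula, since the cross-covariance is $\Sigma_U^{1/2}A\Sigma_V^{1/2}$ with $\|A\|\le1$. The tail bounds are cases of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F3)** (Bernoulli minoration; Talagrand, 2014.) Let $t_1,\dots,t_M$ have pairwise Euclidean distances at least $a$ and sup norms at most $b$. For a vector $\varepsilon$ of independent fair signs, $\mathbb E\max_j\varepsilon\cdot t_j\ge c\min(a\sqrt{\log M},a^2/b)$, with $c>0$ absolute.

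## 3 Horizon Reduction and the Limits of Forecasting

**Theorem 1 (Short memory).** *For every $\kappa\ge0$,*

$$\mathcal E(\mathcal W(\kappa))=\sqrt{\kappa/2}.$$

*A single forecaster has error at most $\sqrt{2\kappa}$ on $\mathcal W(\kappa)$ for all $\kappa$ simultaneously. Every forecaster that is strongly consistent on $\mathcal W(0)$ has worst-case error at least $\sqrt{2\kappa}$ on $\mathcal W(\kappa)$.*

**Theorem 2 (Two obstructions).** *There is an absolute $c>0$ such that, for every integer $p\ge2$,*

$$c\sqrt{\kappa+\lambda}\le\mathcal E(\mathcal G_p(\kappa,\lambda))\le125\,p\sqrt{\kappa+\lambda}.$$

*The upper bound is achieved by a forecaster depending only on $p$. Thus $\mathcal G_p(\kappa,\lambda)$ admits a strongly consistent forecaster if and only if $\kappa=\lambda=0$.*

The double logarithm arises as follows. A covariance of size $\delta$ at lag $K$ leaves no trace in any segment of length $K$. When it begins to act, the forecaster needs about $\log K$ further observations to tell it from a coincidence. During this wait it misses a Gaussian term of size $\delta$ at every step, and the largest of these terms is about $\delta\sqrt{2\log\log K}$.

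Section 4 proves the lower bounds and Section 5 the upper bounds.

## 4 Counterexamples

### 4.1 Perturbations of White Noise

Our three examples share two lemmas. Fix $0<\eta\le1/64$. Functions on the circle are real, even and continuous, and "polynomial" means trigonometric polynomial. For $h$ with Fourier coefficients $c_k$, define the norm

$$\|h\|_*=(1+\eta)\Big(\sum_{k\ge1}c_k^2\Big)^{1/2}+3\eta\|h\|_\infty .$$

Parseval's identity gives $3\eta\|h\|_\infty\le\|h\|_*\le\|h\|_\infty$.

**Lemma 1 (Linearization).** *Let $\|f-1\|_\infty\le\eta$.*

*(a) If $f'=f+h$ and $\|f'-1\|_\infty\le\eta$, then*

$$\theta^n(f')-\theta^n(f)=(c_1,\dots,c_n)+\rho^n,\qquad|\rho^n|\le3\eta\|h\|_\infty,$$

*where $|\cdot|$ is computed under either process. Hence $|\theta^n(f')-\theta^n(f)|\le\|h\|_*$.*

*(b) If $f_0$ is a polynomial of degree at most $d\ge1$ with $\|f_0-1\|_\infty\le\eta/2$, then $\sqrt{\Delta_H(f)}\le\|f-f_0\|_*+\eta^{H/d}$.*

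**Proof.** With $\mathbf c=(c_1,\dots,c_n)$, subtracting the normal equations gives

$$\theta^n(f')-\theta^n(f)=T_n(f')^{-1}\big(\mathbf c-T_n(h)\theta^n(f)\big).\tag{2}$$

Both $\|T_n(f')^{-1}-\mathrm{Id}\|$ and $\|\theta^n(f)\|_2$ are at most $\eta/(1-\eta)$. Both $\|\mathbf c\|_2$ and $\|T_n(h)\|$ are at most $\|h\|_\infty$. Since $|\beta|\le\sqrt{1+\eta}\,\|\beta\|_2$, part (a) follows.

For (b), define $f'$ by $1/f'=\sum_{i=0}^{\lfloor H/d\rfloor}(1-f_0)^i$. Summing the geometric series gives $\|f'-1\|_\infty\le\eta$ and $\|f'-f_0\|_\infty\le\eta^{H/d}$. By the Fejér–Riesz theorem, $f'$ is the density of an autoregression of order at most $H$, so $\theta^n(f')\in\mathbb R^H$. For $n\ge H$, (1) and part (a) give $\sigma_H^2-\sigma_n^2\le\|f-f'\|_*^2$. Let $n\to\infty$. ∎

**Lemma 2 (Gluing).** *Let $s(L)^2$ be $a/\log\log L$ or $a/\log L$, with $a>0$. Allow $g_n$ to depend also on $\gamma(0),\dots,\gamma(n)$, continuously for each fixed sample.*

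*Suppose that for every polynomial $f_0$ with $\|f_0-1\|_\infty\le\eta/2$ there are polynomials $h_L$, of degree at most $L$ and with $\|h_L\|_*\le s(L)$, such that*

$$P_{f_0+h_L}\Big(\max_{L/8\le n\le L}|g_n-m_n|>x\Big)\to1\tag{3}$$

*as $L\to\infty$ through multiples of 16. Then there is a density $f=1+\sum_jh^{(j)}$, built from these perturbations, with*

$$\sum_j\|h^{(j)}\|_\infty\le\eta/2,\qquad\limsup_H\frac{\Delta_H}{s(\sqrt H)^2}\le1,\qquad\limsup_n|g_n-m_n|\ge x\ \text{ a.s.}$$

**Proof.** Start from the constant density 1. At step $j$, add a perturbation of scale $L_j$ for which the probability in (3) exceeds $1-2^{-j}$. By Fatou's lemma, this probability is lower semicontinuous in $\gamma(0),\dots,\gamma(L_j)$. The inequality therefore persists in a sup-norm neighborhood of the $j$th partial sum.

Choose the scales to grow so quickly that the full sum lies in all these neighborhoods, the sup norms add up to at most $\eta/2$, and $\sum_{i>j}s(L_i)\le(1+1/j)s(L_{j+1})$. Borel–Cantelli gives the almost sure error. For $L_j^2\le H<L_{j+1}^2$, Lemma 1(b) with the $j$th partial sum gives $\sqrt{\Delta_H}\le(1+1/j)s(\sqrt H)+\eta^{\sqrt H}$. ∎

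In each example, $f_0$ is a fixed polynomial as in Lemma 2, with law $P_0$ and target $m_n^0$.

### 4.2 Prefix-Indistinguishable Echo

**Process construction.** Let $P_K$ have density $f_0+2\delta\cos K\omega$, with $0<\delta\le\eta/4$, and target $m_n^K$. The perturbation adds $\delta$ to the covariance at lag $K$. Its $\|\cdot\|_*$ norm is $(1+7\eta)\delta$.

**Observed data.** Segments of length $K$ have the same law under $P_0$ and $P_K$, and $m_n^K=m_n^0$ for $n<K$. At time $n=K+i-1$, Lemma 1(a) shows that $m_n^K-m_n^0$ equals $\delta Y_i$ plus a centered Gaussian remainder of standard deviation at most $6\eta\delta$.

The covariance of $(Y_1,\dots,Y_I)$ dominates $(1-\eta)\mathrm{Id}$. By Anderson's inequality, $\max_{i\le I}|Y_i|\ge(1-\eta)\sqrt{2\log I}$ with probability tending to one as $I\to\infty$. A union bound keeps all $I$ remainders below $7\eta\delta\sqrt{2\log I}$. Thus, with $P_K$-probability tending to one uniformly in $K$ and $\delta$,

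$$\max_{K\le n<K+I}|m_n^K-m_n^0|\ge(1-8\eta)\,\delta\sqrt{2\log I}.\tag{4}$$

**Proposition 1 (Hidden echo).** *Let $\kappa>0$ and $x<\sqrt{\kappa/2}$. For every forecaster, some process in $\mathcal W(\kappa)$ satisfies $\limsup|g_n-m_n|\ge x$ almost surely. If the forecaster is strongly consistent on $\mathcal W(0)$, this holds for every $x<\sqrt{2\kappa}$.*

**Proof.** Take $s(L)^2=\kappa/\log\log L$, $\delta=s(L)/(1+7\eta)$ and $I=\lfloor\log L\rfloor$. For large $L$, the right side of (4) exceeds $\Gamma=(1-15\eta)\sqrt{2\kappa}$.

Fix $y\in(0,\Gamma)$. Let $\zeta$ be the first $n\ge L/8$ with $|g_n-m_n^0|>y$. Consider the delays $K=L/4,\ L/4+I,\dots$ not exceeding $L/2$. There are $M\ge L/(4I)$ of them. The events $A_K=\{K\le\zeta<K+I\}$ are disjoint, so some $K$ has $P_0(A_K)\le1/M$. Fix this $K$.

The event $A_K$ depends on the first $K+I$ observations. Their covariance matrices under $P_K$ and $P_0$ differ in $2I$ entries, each by $\delta$. Let $\nu_j$ be the eigenvalues of this difference after whitening under $P_0$. Then $|\nu_j|\le1/2$, and the relative entropy of $P_K$ from $P_0$ on these observations is

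$$\tfrac12\sum_j\big(\nu_j-\log(1+\nu_j)\big)\le\tfrac12\sum_j\nu_j^2\le2I\delta^2 .$$

Data processing gives

$$P_K(A_K)\le\frac{2I\delta^2+\log2}{\log M}\to0 .$$

Suppose that (4) holds and $A_K$ fails. If $\zeta<K$, the error at time $\zeta$ exceeds $y$, because the two targets agree there. If $\zeta\ge K+I$, the error exceeds $\Gamma-y$ at some time in $[K,K+I)$. Taking $y=\Gamma/2$ proves (3) at level $\Gamma/2$.

By Lemma 1(b), $P_0\in\mathcal W(0)$. If $g$ is strongly consistent there, then $P_K(\zeta<K)=P_0(\zeta<K)\to0$. In that case (3) holds at level $\Gamma-y$ for every $y\in(0,\Gamma)$.

Lemma 2 now gives a process with $\kappa(P)\le\kappa$, $\gamma(0)=1$ and $\sum_{k\ne0}|\gamma(k)|\le\eta/2$. It belongs to $\mathcal W(\kappa)$. Take $\eta$, and in the second case $y$, small enough. ∎

### 4.3 Truncation with a Known Model

The same echo shows that shortening the window loses information even when nothing has to be estimated.

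**Proposition 2 (Half the sample is not enough).** *Some process in $\mathcal W(0)$ satisfies $\limsup_n|m_n-\theta^{\lfloor n/2\rfloor}\cdot X_{n+1}|\ge1$ almost surely.*

**Proof.** Take $\eta=1/64$, $s(L)^2=1/\log L$, $\delta=s(L)/(1+7\eta)$ and $K=I=L/2$. The right side of (4) tends to a limit above $1.1$.

For $K\le n<L$, the rule $g_n=\theta^{\lfloor n/2\rfloor}\cdot X_{n+1}$ has the same coefficients under $P_K$ and $P_0$. By (1), the $P_K$-variance of $g_n-m_n^0$ is at most $2\Delta_{L/4}(f_0)$. This is exponentially small in $L$ by Lemma 1(b). Hence (3) holds with $x=1$. The glued process has summable covariances, a positive density and $\Delta_H=O(1/\log H)$. ∎

### 4.4 Diffuse Memory and Circular Aliasing

The last example spreads the memory over many weak coefficients.

**Process construction.** Put $\omega_l=2\pi l/L$ and draw independent fair signs $\varepsilon_l$ for $0<l<L/2$. Define

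$$c_k=\frac{2\delta}L\sum_{0<l<L/2}\varepsilon_l\cos k\omega_l,\qquad h(\omega)=\sum_kv(k)c_ke^{ik\omega},$$

where $v$ equals 1 for $|k|\le L/4$, vanishes for $|k|\ge L/2$, and is linear in between.

The kernel with coefficients $v$ is $2F_{L/2}-F_{L/4}$, where $F_N(\omega)=\sum_{|k|<N}(1-|k|/N)e^{ik\omega}$. Each of these Fejér kernels is nonnegative and averages to 1 over every translate of the grid $(\omega_l)_{0\le l<L}$. Therefore $\|h\|_\infty\le3\delta$.

**Observed data.** Set $\varepsilon_{L-l}=\varepsilon_l$ and $\varepsilon_0=\varepsilon_{L/2}=0$. Given the signs, let $Z\in\mathbb R^L$ be centered Gaussian with circulant covariance and eigenvalues $f_0(\omega_l)+\delta\varepsilon_l$. For large $L$, its covariances agree with those of $f_0+h$ up to lag $L/4$. We may therefore take $Y_t=Z_t$ for $t\le L/4$. The Fourier coordinates of $Z$ are conditionally independent, so the signs remain independent given $Z$.

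**Proposition 3 (Diffuse memory).** *There is an absolute $c>0$ with the following property. For every $\lambda>0$ and every forecaster, some process in $\mathcal G_2(0,\lambda)$ satisfies $\limsup|g_n-m_n|\ge c\sqrt\lambda$ almost surely.*

**Proof.** Take $s(L)^2=\lambda/\log L$ and $\delta=s(L)/3$. Consider the times $L/8<n\le L/4$. "With high probability" means with probability tending to one as $L\to\infty$. By Lemma 1(a),

$$m_n-m_n^0=\delta\sum_{0<l<L/2}\varepsilon_lA_{nl}+W_n,\qquad A_{nl}=\frac2L\sum_{k=1}^nZ_{n+1-k}\cos k\omega_l ,$$

where $\max_n|W_n|\le18\eta\delta\sqrt{\log L}$ with high probability.

*The rows of $A$ are separated.* Given the signs, each $A_{nl}$ is centered Gaussian with variance at most $2/L$. Thus $|A_{nl}|\le L^{-1/4}$ for all $n$ and $0\le l\le L/2$ with high probability. Let $z^n=(Z_n,\dots,Z_1)$. Orthogonality of the cosines gives

$$\sum_{0<l<L/2}(A_{nl}-A_{n'l})^2=\frac{\|z^n-z^{n'}\|_2^2}L-O(L^{-1/2}),$$

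where the correction comes from $l=0$ and $l=L/2$. For $n\ne n'$, the conditional mean of $\|z^n-z^{n'}\|_2^2$ is at least $(1-2\eta)(n+n')\ge(1-2\eta)L/4$. By (F2b), with high probability all rows are at least $2/5$ apart. The same calculation bounds their norms by 1.

*Most signs remain fair.* Let $\pi_l=\mathbb E[\varepsilon_l\mid Z]$. Then $\mathbb E|\pi_l|$ is the total variation distance between the two laws $N(0,(f_0(\omega_l)\pm\delta)\mathrm{Id}_2)$, which is $O(\delta)$. Given $Z$, generate the signs independently as follows. With probability $|\pi_l|$, put $l$ in a set $J$ and set $\varepsilon_l=\operatorname{sign}\pi_l$. Otherwise draw a fair sign. Cauchy–Schwarz gives

$$\mathbb E\sum_{l\in J}A_{nl}^2\le\sum_l(\mathbb E|\pi_l|)^{1/2}(\mathbb EA_{nl}^4)^{1/2}=O(\sqrt\delta).$$

By Markov's inequality, with high probability at least $L/16$ rows have norm at most $1/10$ on $J$. Outside $J$, these rows are $1/5$-separated.

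*The fair signs force an error.* Condition on such a pair $(Z,J)$. Over these rows, the largest error before adding $W_n$ has the form

$$\Phi=\max_n\Big|\delta\sum_{l\notin J}\varepsilon_lA_{nl}-w_n\Big|$$

with fixed numbers $w_n$. By symmetry and convexity, $\mathbb E\Phi$ is smallest when all $w_n=0$. Then (F3) gives $\mathbb E\Phi\ge c_0\delta\sqrt{\log L}$ for large $L$, with $c_0$ absolute.

Also, $\Phi$ is a maximum of affine functions whose coefficient vectors have norm at most $\delta$. The Efron–Stein inequality gives $\operatorname{Var}\Phi\le4\delta^2$. So $\Phi\ge\frac12c_0\delta\sqrt{\log L}$ with high probability.

Take $\eta\le c_0/100$. Averaging over the signs shows that some fixed sign vector satisfies (3) with $x=c_0\sqrt\lambda/12$.

The glued density is bounded, so $\gamma\in\ell^2$. It has $\limsup\Delta_H\log H\le2\lambda$, so $\kappa(P)=0$. Finally, $\|\theta^H\|_1\le\sqrt H\|\theta^H\|_2\le\sqrt H$. This gives $\Lambda_B\le\Delta_{\lfloor B^2\rfloor}$, and hence $\lambda(P)\le\lambda$. ∎

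Propositions 1 and 3 prove the lower bounds in Theorems 1 and 2.

## 5 Window Sufficiency and Matching Forecasters

In this section, $c$ and $C$ may depend on the process and on $p$, but not on $n$ or on the stage $r$ defined below. Write $\ell=\ell_n=\log\log n$. Soft thresholding, $S_\tau x=\operatorname{sign}(x)(|x|-\tau)_+$, acts coordinatewise. Forecasters output zero at the finitely many times when their windows are undefined.

### 5.1 Sufficient Windows

The following notion adapts the $H$-sufficiency of Nidadala and Guthi (2026) to a growing sample.

**Definition 1 (Window sufficiency).** A schedule $H_n\le n$ is *sufficient* for a process if $m_n-\theta^{H_n}\cdot X_{n+1}\to0$ almost surely.

Proposition 2 shows that $H_n=\lfloor n/2\rfloor$ can be insufficient. Longer windows do better because each lag is then missing at only a few times.

**Lemma 3 (Rare losses).** *Let $v_n\ge0$ satisfy $\limsup v_n\ell_n\le\kappa$ and $\sum_{n\le N}v_n\le(\log N)^{a+o(1)}$. Then $\sum_ne^{-x^2/(2v_n)}<\infty$ for every $x>\sqrt{2a\kappa}$.*

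**Proof.** Choose $\nu>\kappa$ with $b=x^2/(2\nu)>a$. The function $v^{-1}e^{-x^2/(2v)}$ increases on $(0,x^2/2)$. So for large $n$, the $n$th term is at most $v_n(\ell_n/\nu)e^{-b\ell_n}$. The terms with $j\le\ell_n<j+1$ contribute at most $e^{(a-b+o(1))j}$. ∎

**Proposition 4 (Nearly full windows).** *Let $G_n=(\log n)^{a+o(1)}$ be nondecreasing integers, and let $\kappa(P)\le\kappa$. Then almost surely*

$$\limsup_n|m_n-\theta^{n-G_n}\cdot X_{n+1}|\le\sqrt{2a\kappa}.$$

*In particular, the schedule $n-G_n$ is sufficient when $\kappa=0$.*

**Proof.** By (1), the difference is centered Gaussian with variance $\Delta_{n-G_n}-\Delta_n$. Each increment $\Delta_{k-1}-\Delta_k$ occurs in at most $G_N$ of the first $N$ variances, so

$$\sum_{n\le N}(\Delta_{n-G_n}-\Delta_n)\le G_N\Delta_0.\tag{5}$$

Apply Lemma 3 and Borel–Cantelli. ∎

### 5.2 A Forecaster for Short Memory

**Forecaster construction.** At time $n$, call a lag $k<n$ *inner* if $n-k\ge(\log n)^{20}$, and *outer* otherwise. Set $\tau_k=(\log n)^{-3}$ for inner lags and $\tau_k=\ell^{-3}$ for outer lags. Define

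$$\bar\gamma(k)=\frac1{n-k}\sum_{t=1}^{n-k}Y_tY_{t+k},\qquad\hat\gamma(k)=S_{\tau_k}\bar\gamma(k).$$

Given a gap $G$, put $H=n-G$. Let $\Theta(\hat\gamma)$ solve the order-$H$ normal equations with covariances $\hat\gamma(0),\dots,\hat\gamma(H)$, and let it be zero if they are singular. The forecast is $\Theta(\hat\gamma)\cdot X_{n+1}$. Denote it by $g_n^+$ when $G=G_n^+=\lceil\ell^{20}\log n\rceil$, and by $g_n^-$ when $G=G_n^-=\lceil\ell^{20}\rceil$.

Call a deterministic set of times *sparse* if it has at most $(\log N)^{O(1)}$ elements below $N$. The sequence $e^{-c\ell_n^4}$ is summable along every sparse set.

**Proposition 5 (Learning a nearly full window).** *Suppose $\gamma\in\ell^1$ and $\min f>0$. Then $g_n^+-\theta^{n-G_n^+}\cdot X_{n+1}\to0$ almost surely. Along any sparse set, also $g_n^--\theta^{n-G_n^-}\cdot X_{n+1}\to0$ almost surely.*

**Proof.** All covariance vectors are restricted to lags $0,\dots,H$. By (F1) and a Neumann series, the inverse Toeplitz matrices are uniformly bounded on $\ell^1$ throughout an $\ell^1$-ball about $\gamma$ whose radius does not depend on $H$. By symmetry and interpolation, they are also bounded on $\ell^2$. Identity (2) and Young's inequality show that, on this ball,

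$$\|\Theta(\gamma')-\Theta(\gamma'')\|_i\le C\|\gamma'-\gamma''\|_i\qquad(i=1,2).\tag{6}$$

Put $\gamma^\circ(k)=S_{\tau_k}\gamma(k)$. Dominated convergence gives $\|\gamma^\circ-\gamma\|_1\to0$. We bound three contributions to the error.

*Thresholding bias.* By (6), the Gaussian variable $(\Theta(\gamma^\circ)-\theta^H)\cdot X_{n+1}$ has variance at most

$$C\sum_k\tau_k|\gamma(k)|\le C(\log n)^{-3}+C\ell^{-3}\sum_{k\text{ outer}}|\gamma(k)|.$$

A fixed lag is outer at no more than $(\log N)^{20}$ times $n\le N$. So the second term satisfies Lemma 3 with $a=20$ and $\kappa=0$. Since $e^{-x^2/(2u+2v)}\le e^{-x^2/(4u)}+e^{-x^2/(4v)}$, Borel–Cantelli shows that the bias tends to zero almost surely.

*Inner noise.* By (F2b), almost surely for large $n$, every inner lag has $|\bar\gamma(k)-\gamma(k)|\le(\log n)^{-8}$. Then $\hat\gamma(k)=\gamma^\circ(k)=0$ unless $|\gamma(k)|\ge\tau_k/2$, which holds for at most $C(\log n)^3$ lags. The inner part of $\hat\gamma-\gamma^\circ$ thus has $\ell^1$ norm at most $C(\log n)^{-5}$. Within the ball of (6), it changes the forecast by at most $C(\log n)^{-5}\max_{t\le n}|Y_t|\to0$.

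*Outer noise.* By (F2b), all outer lags $k\le H$ have $|\bar\gamma(k)-\gamma(k)|\le\ell^{-8}$, except with probability at most $2(\log n)^{20}\exp(-cG\ell^{-16})$. For $G^+$ this is summable over all $n$. For $G^-$ it is summable along sparse sets.

When these bounds hold, the outer part $u$ of $\hat\gamma-\gamma^\circ$ has $\|u\|_\infty\le\ell^{-8}$. It is supported on the deterministic set

$$J_n=\{k\le H\text{ outer}:|\gamma(k)|\ge\ell^{-3}/2\},$$

which has at most $C\ell^3$ elements. In particular, $\hat\gamma$ and $\gamma^\circ+u$ eventually lie in the ball of (6). If $J_n$ is empty, then $u=0$. There are at most $C\ell_N^3(\log N)^{20}$ times $n\le N$ with $J_n\ne\emptyset$, so these times form a sparse set.

On the cube of possible vectors $u$, consider the Gaussian field

$$F_u=\big(\Theta(\gamma^\circ+u)-\Theta(\gamma^\circ)\big)\cdot X_{n+1}.$$

By (6), its increments have standard deviation at most $C\|u-u'\|_2$. The Sudakov–Fernique inequality gives $\mathbb E\sup_u|F_u|\le C\ell^{-5}$, and every $F_u$ has standard deviation at most $C\ell^{-5}$. Gaussian concentration then gives $\mathbb P(\sup_u|F_u|>1/\ell)\le2e^{-c\ell^8}$ for large $n$. This is summable along sparse sets, which completes the proof. ∎

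**Proof of the upper bounds in Theorem 1.** Propositions 4 and 5 with $a=1$ give $\operatorname{err}(g^+,P)\le\sqrt{2\kappa}$ on $\mathcal W(\kappa)$. With $a=0$, they show that $g_n^--m_n\to0$ along any sparse set.

Now let $x=\sqrt{\kappa/2}$ and define

$$g_n=g_n^++\operatorname{clip}_{[-x,x]}(g_n^--g_n^+).$$

By (5), the set $E=\{n:\Delta_{n-G_n^+}-\Delta_n>(\log n)^{-2}\}$ is sparse. Outside $E$, Borel–Cantelli and Proposition 5 give $g_n^+-m_n\to0$, so $|g_n-m_n|\le x+o(1)$. On $E$, we have $|g_n^+-m_n|\le2x+o(1)$ and $g_n^--m_n\to0$. The clipped correction therefore leaves an error of at most $x+o(1)$. ∎

### 5.3 A Hierarchical Forecaster for General Memory

Without summability, (F1) is unavailable. We instead extend the horizon in stages. Each stage corrects its predecessor, using more lags, fewer samples and a smaller coefficient budget.

**Forecaster construction.** Put $D=2p+5$, $q=p(8D+4)$, $B_r=2^{4^r}$ and $I_r=B_r^q$. At time $n$, stage $r$ is *active* if $B_r\ge\log n$ and $I_r\le n/2$. For large $n$ the active stages form a nonempty interval $r_0\le r\le r_1$, with $B_{r_0}<(\log n)^4$.

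Set $H_r=n-I_r$ and $\hat b_{r_1+1}=0$. For $r=r_1,\dots,r_0$, let $\hat u_r$ minimize

$$\hat J_r(u)=\frac1{I_r}\sum_{t=n-I_r+1}^n\big(Y_t-(\hat b_{r+1}+u)\cdot X_t\big)^2+B_r^{-4}\|u\|_2^2$$

over $u\in\mathbb R^{H_r}$ with $\|u\|_1\le2B_r$. Put $\hat b_r=\hat b_{r+1}+S_{\tau_r}\hat u_r$, where $\tau_r=B_r^{-4p}$. The forecast is $g_n=\hat b_{r_0}\cdot X_{n+1}$. Only $Y_1,\dots,Y_n$ are used.

**Proposition 6 (Hierarchical forecasting).** *On $\mathcal G_p(\kappa,\lambda)$, this forecaster has error at most $20\sqrt{q(\kappa+\lambda)}$.*

**Proof.** Define deterministic vectors $u_r,b_r$ by the same recursion, using the objective $J_r(u)=R(b_{r+1}+u)+B_r^{-4}\|u\|_2^2$.

*Step 1: the deterministic recursion.* The vector $w=u_r-S_{\tau_r}u_r$ has $\|w\|_1\le2B_r$ and $\|w\|_\infty\le\tau_r$. Hölder's inequality gives

$$|w|^2\le\|w\|_1\|\gamma\|_p\|w\|_{p/(p-1)}\le4\|\gamma\|_pB_r^{-2}.$$

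Since $u=0$ is feasible, (1) implies

$$|b_r-\theta^n|\le|b_{r+1}-\theta^n|+C/B_r.\tag{7}$$

In particular, $R(b_r)\le C$.

For any $H$, some $\beta^H\in\mathbb R^H$ has $\|\beta^H\|_1\le B_r$ and $|\beta^H-\theta^H|^2\le\Lambda_{B_r}$. Compare $u_r$ with the feasible vector $\beta^{H_r}-\beta^{H_{r+1}}$, taking $H_{r_1+1}=0$. The ridge penalty of this vector is at most $4B_r^{-2}$, so

$$|b_r-\theta^{H_r}|\le|b_{r+1}-\theta^{H_{r+1}}|+2\sqrt{\Lambda_{B_r}}+C/B_r .$$

Fix $\nu>\kappa+\lambda$ and write $L_r=\log B_r$. Since $L_{r+1}=4L_r$, summing from $r$ to $r_1$ gives $|b_r-\theta^{H_r}|\le4\sqrt{\nu/L_r}$ for all active $r$, once $n$ is large. Together with (7), this shows that $v_n=|b_{r_0}-\theta^n|^2$ satisfies

$$\sqrt{v_n}\le4\sqrt{\nu/L_r}+\sqrt{\Delta_{n-I_r}-\Delta_n}+C/\log n\tag{8}$$

for every active $r$.

*Step 2: counting the times of large variance.* Let $r(n)$ be the largest active $r$ with $\Delta_{n-I_r}-\Delta_n\le4\nu/L_r$. It exists for large $n$, because $L_{r_0}<4\ell_n$ and $\Delta_{\lceil n/2\rceil}\le\nu/\ell_n$. By (8) and $L_r\le\log n$, we have $v_n\le49\nu/L_{r(n)}$ for large $n$.

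If $r(n)=r$, then either $n<2I_{r+1}$ or $\Delta_{n-I_{r+1}}-\Delta_n>4\nu/L_{r+1}$. The latter differences sum to at most $I_{r+1}\Delta_0$, as in (5). Hence at most $CL_re^{4qL_r}$ times have $r(n)=r$. With $x=20\sqrt{q\nu}$,

$$\sum_ne^{-x^2/(2v_n)}\le C+C\sum_rL_r\exp\Big(4qL_r-\frac{400}{98}qL_r\Big)<\infty .$$

Thus $\limsup|b_{r_0}\cdot X_{n+1}-m_n|\le x$ almost surely.

*Step 3: sampling error.* At stage $r$, write $B=B_r$ and $e_t=Y_t-b_{r+1}\cdot X_t$. Consider the averages of $e_tY_{t-k}$ and $Y_{t-k}Y_{t-l}$ over the $I_r$ sample times, for $k,l\le H_r$. We have $\operatorname{Var}e_t\le C$ and

$$\|T_{I_r}\|\le\sum_{|k|<I_r}|\gamma(k)|\le CI_r^{1-1/p}.$$

By (F2a), each average has standard deviation at most $CB^{-4D-2}$. It therefore lies within $B^{-4D}$ of its mean, except with probability $2e^{-c(\log n)^2}$. Almost surely, for large $n$, these bounds hold at every active stage and $\max_{t\le n}|Y_t|\le\log n$.

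On this event, we prove $\|\hat b_r-b_r\|_1\le B_r^{-D}$ by downward induction. Assume $\|\hat b_{r+1}-b_{r+1}\|_1\le B^{-4D}$, which is trivial at $r=r_1$. Then

$$\|\nabla\hat J_r(u_r)-\nabla J_r(u_r)\|_\infty\le2(1+B^2+2B)B^{-4D}\le8B^{2-4D}.$$

Strong convexity of $\hat J_r$ and the two first-order optimality conditions give

$$2B^{-4}\|\hat u_r-u_r\|_2^2\le\big(\nabla J_r(u_r)-\nabla\hat J_r(u_r)\big)\cdot(\hat u_r-u_r)\le32B^{3-4D}.$$

Soft thresholding is a contraction, and the two thresholded vectors have at most $4B^{1+4p}$ nonzero entries in total. Therefore

$$\|S_{\tau_r}\hat u_r-S_{\tau_r}u_r\|_1^2\le64B^{8+4p-4D}=64B^{-2D-2}.$$

It follows that $\|\hat b_r-b_r\|_1\le B^{-4D}+8B^{-D-1}\le B^{-D}$ for $B\ge16$, which completes the induction.

Finally, $|g_n-b_{r_0}\cdot X_{n+1}|\le(\log n)^{1-D}\to0$. Combine this with Step 2 and let $\nu$ decrease to $\kappa+\lambda$. ∎

Since $q\le38p^2$ for $p\ge2$, this completes the proof of Theorem 2.

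## 6 Implications for Forecaster Design

### 6.1 Failure of Truncation Does Not Imply Unlearnability

On $\mathcal W(0)$, the exact predictor based on half the sample can err infinitely often, while the data-driven forecaster $g^+$ is strongly consistent. An analysis that passes through an autoregression of order at most $n/2$ therefore misses part of the learnable class.

### 6.2 Avoiding False Alarms Costs a Factor of Two

A forecaster that knows $\kappa$ can move halfway toward a suspected echo. It then accepts occasional false alarms, even on white noise. A forecaster that must be consistent on $\mathcal W(0)$ has to wait for conclusive evidence, and its worst-case error doubles.

### 6.3 Scope of the Results

The theorems are minimax statements about classes, since any single known process is trivially forecastable. The constants in Theorem 2 are not sharp. We do not know whether its assumption $\gamma\in\ell^p$ can be replaced by ergodicity alone.

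## 7 Related Work

**Universal Forecasting.** Consistency in probability is attainable for broad classes of ergodic processes (Morvai et al., 1997). Almost sure consistency in Cesàro mean holds for all ergodic Gaussian processes (Biau et al., 2010). Our gluing lemma follows the scale-by-scale strategy of Bailey (1976), Ryabko (1988) and Györfi et al. (1998).

**Gaussian Forecasting.** The closest works are Schäfer (2002) and Györfi and Sancetta (2014). As we recall it, Schäfer's theorem assumes summability and an autoregressive tail bounded by a power of $1/\log H$; our proofs do not use it. Theorem 1 replaces any such rate by $o(1/\log\log H)$ and shows that this rate is optimal.

**Techniques.** The disjoint-alarm argument in Proposition 1 comes from lower bounds in quickest change detection (Lai, 1998). Circulant embedding goes back to Davies and Harte (1987), and Golubev et al. (2010) use circular models to compare Gaussian experiments. Xiao and Wu (2012) study thresholded autocovariances, and McMurry and Politis (2015) study predictors of full order. The stages in Section 5.3 use $\ell^1$-constrained least squares (Tibshirani, 1996).

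**Positioning of This Work.** Nidadala and Guthi (2026) treat horizon reduction as a loss of information in offline control and do not consider forecasting. We take from them the idea of a commitment that segments cannot reveal. The additional step here is to count how long each commitment stays hidden as the sample grows. That count drives both the short-memory lower bound and the two upper bounds.

## 8 Conclusion

For short-memory Gaussian processes, strongly consistent forecasting has threshold $\Delta_H=o(1/\log\log H)$, and the minimax error at the boundary is $\sqrt{\kappa/2}$. For autocovariances in $\ell^p$, the only additional requirement is $\Lambda_B=o(1/\log B)$. Both thresholds are reached by keeping nearly the whole past and admitting each new lag once it can be estimated.

## References

Bailey, D. H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes.* PhD thesis, Stanford University.

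Baxter, G. (1963). A norm inequality for a "finite-section" Wiener–Hopf equation. *Illinois Journal of Mathematics*, 7.

Biau, G., Bleakley, K., Györfi, L., and Ottucsák, G. (2010). Nonparametric sequential prediction of time series. *Journal of Nonparametric Statistics*, 22. arXiv:0801.0327.

Cover, T. M. (1975). Open problems in information theory. *IEEE Joint Workshop on Information Theory*, 35–36.

Davies, R. B., and Harte, D. S. (1987). Tests for Hurst effect. *Biometrika*, 74.

Golubev, G. K., Nussbaum, M., and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Annals of Statistics*, 38.

Györfi, L., Morvai, G., and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Transactions on Information Theory*, 44, 886–892.

Györfi, L., and Sancetta, A. (2014). An open problem on strongly consistent learning of the best prediction for Gaussian processes. In *Topics in Nonparametric Statistics*, 115–136. Springer.

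Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 44.

McMurry, T. L., and Politis, D. N. (2015). High-dimensional autocovariance matrices and optimal linear prediction. *Electronic Journal of Statistics*, 9.

Morvai, G., Yakowitz, S., and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Transactions on Information Theory*, 43, 483–498.

Nidadala, U. K., and Guthi, V. B. (2026). Horizon reduction as information loss in offline reinforcement learning. arXiv:2601.00831.

Rudelson, M., and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. *Problems of Information Transmission*, 24, 87–96.

Schäfer, D. (2002). Strongly consistent online forecasting of centered Gaussian processes. *IEEE Transactions on Information Theory*, 48.

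Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 58.

Xiao, H., and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Annals of Statistics*, 40.
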